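\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont,mathrsfs}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathds{R}}
\newcommand{\Id}{\mathds{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Mq}{\breve{\mathcal{M}}}
\newcommand{\Fq}{\breve{F}}
\newcommand{\Gq}{\breve{G}}
\newcommand{\DB}{\mathscr{B}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Robust distortion riskmetrics over Bregman--Wasserstein balls:\\ a short proof by separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

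\begin{abstract}
Liu, Vanduffel and Bernard determined the worst-case value of a distortion riskmetric over a Bregman--Wasserstein ball, for distortion functions of bounded variation that may be neither monotone nor semicontinuous. We give a short proof of their theorem, with the same hypotheses and conclusions. One application of the Hahn--Banach theorem replaces the distortion function by an absolutely continuous majorant and removes the monotonicity constraint on quantile functions. Jensen's inequality then identifies the best such majorant. The dual formula, its invariance under passage to the upper semicontinuous envelope, and the existence of a binding multiplier all follow from one closed chain of inequalities.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given a reference distribution $F$, a strictly convex generator $\phi$ and a radius $\ep>0$, consider the worst-case value
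\[
V_g(\ep)=\sup\big\{H_g(G):\ \DB_\phi(G,F)\leq\ep\big\}
\]
of a distortion riskmetric $H_g$ over a ball of the Bregman--Wasserstein divergence $\DB_\phi$. The main theorem of \citet[Theorem~3.1]{LVB} expresses $V_g(\ep)$ as an infimum over one multiplier and shows that it does not change when $g$ is replaced by its upper semicontinuous envelope $\hat g$. The theorem also gives a condition under which some multiplier makes the constraint binding. For such a multiplier, it identifies the only possible maximizer and decides whether the supremum is attained. Two features make the problem delicate: quantile functions must be monotone, and $H_g$ need not be upper semicontinuous, as the example of Value-at-Risk shows.

Two lines of earlier work are relevant. The first concerns bounds over transport balls. For Bregman--Wasserstein balls, classes of absolutely continuous distortion functions are treated by \citet{PV} and \citet{TP}. Discontinuous ones are treated by \citet{LVX} and \citet{LZZ} for Wasserstein balls with moment constraints, and by \citet{LWW} for $p$-Wasserstein balls. The papers closest to ours handle the jumps of $g$ by approximation: \citet{LVB} and \citet{LZZ} approximate the distribution, whereas \citet{LWW} smooth $g$. We know of no proof of the theorem other than the original one.

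The second line concerns optimization over monotone functions. \citet{Xu} solves quantile problems by passing to an absolutely continuous majorant and maximizing pointwise. In isotonic regression, it is classical that the dual problem is solved by a \emph{taut string}, that is, by a concave or convex envelope; see \citet{Barlow} and \citet[Section~7]{Overgaard}. We use both ideas, together with the separation argument that underlies Fenchel duality \citep[Theorem~1.12]{Brezis}.

Our contribution is to apply separation first, and to $H_g$ itself. However irregular $g$ is, $H_g$ is additive on quantile functions, so its graph is a convex cone. The interior point needed for separation is supplied by the ball, once non-monotone functions are admitted to it. The separating hyperplane yields a \emph{continuous} majorant of $g$, which automatically majorizes $\hat g$ as well. Hence nothing has to be approximated. The same hyperplane yields the multiplier, and it allows us to obtain the integrability of the worst-case quantile function without estimating a concave majorant. Remark~\ref{rem:relation} compares the two proofs step by step.

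Section~\ref{sec:prelim} fixes the notation and lists the three facts from functional analysis that we use. Section~\ref{sec:main} states the theorem and the two propositions on which it rests. The proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $1<p<\infty$, $p'=p/(p-1)$, $L^r=L^r(0,1)$ and $\langle\gamma,q\rangle=\int_0^1\gamma q\dd u$. Let $\M_p$ be the set of cdfs with finite $p$-th moment. For $G\in\M_p$ and $0<u<1$, put
\[
\Gq(u):=\inf\{x:G(x)\geq u\},\qquad \Delta_u(G):=\Gq(u+)-\Gq(u).
\]
The quantile functions $\Gq$ are the non-decreasing, left-continuous members of $L^p$. They form a convex cone $\Mq_p$, and two of them that agree a.e.\ are equal. Since $G(x)<u$ if and only if $x<\Gq(u)$,
\begin{equation}\label{eq:levels}
\{x\in\R:u\leq G(x)<v\}=\big[\Gq(u),\Gq(v)\big),\qquad 0<u<v<1 .
\end{equation}
For $b:[0,1]\to\R$ of bounded variation with $b(0)=0$, the \emph{distortion riskmetric} is
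\begin{equation}\label{eq:choquet}
H_b(G)=H_b(\Gq):=\int_\R\Big(b\big(1-G(x)\big)-b(1)\Id_{\{x<0\}}\Big)\dd x .
\end{equation}
For a strictly convex $\phi\in C^1(\R)$, let $\phi^*(y):=\sup_x\{xy-\phi(x)\}$ and
\[
B_\phi(x,y):=\phi(x)-\phi(y)-\phi'(y)(x-y),\qquad D(q,r):=\int_0^1B_\phi\big(q(u),r(u)\big)\dd u ,
\]
where $q,r\in L^p$ need not be monotone. As $x$ moves away from $y$ in either direction, $B_\phi(x,y)$ increases strictly and continuously from $0$ to $\infty$. In particular, $D(q,r)\geq0$, with equality only if $q=r$ a.e. The \emph{Bregman--Wasserstein divergence} is $\DB_\phi(G,F):=D(\Gq,\Fq)$.

We use the following facts about a real Banach space $X$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A convex function $X\to\R$ that is bounded on bounded sets is continuous \citep[Chapter~I, Lemma~2.1]{ET}.
\item If $A,B\subseteq X$ are disjoint, nonempty and convex, and $A$ is open, then there are $\Lambda\in X^*$ and $c\in\R$ with $\Lambda x<c\leq\Lambda y$ for all $x\in A$ and $y\in B$ \citep[Theorem~3.4(a)]{Rudin}.
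\item If $X$ is reflexive, a continuous convex function that is coercive, i.e., tends to $\infty$ with the norm, attains its minimum on every nonempty closed convex set \citep[Corollary~3.23]{Brezis}.
\end{enumerate}

\section{Worst-case distortion riskmetrics}\label{sec:main}

\subsection{General distortion riskmetrics}\label{sec:general}

The assumptions are those of \citet{LVB}, and they remain in force for the rest of the paper. Let $F\in\M_p$ and $\ep>0$. The generator $\phi\in C^1(\R)$ is strictly convex, and
\begin{equation}\label{eq:growth}
a_\phi|x|^p-b_\phi\leq\phi(x)\leq A_\phi(1+|x|^p),\qquad x\in\R,
\end{equation}
with $a_\phi,A_\phi>0$ and $b_\phi\geq0$. The function $g:[0,1]\to\R$ is of bounded variation, $g(0)=0$, and
\begin{equation}\label{eq:endpoint}
|g(t)|+|g(1-t)-g(1)|\leq K_gt^\nu,\qquad 0<t\leq t_0,
\end{equation}
with $K_g>0$, $0<t_0\leq1/2$ and $\nu>1/p$. Its envelope is $\hat g(t):=\max\{g(t-),g(t),g(t+)\}$ on $(0,1)$, with $\hat g=g$ at $0$ and $1$. The set $\mathcal E_g:=\{\hat g>g\}$ consists of discontinuities of $g$ and is therefore at most countable. For $b\in\{g,\hat g\}$, let
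\[
V_b(\ep):=\sup\big\{H_b(G):G\in\M_p,\ \DB_\phi(G,F)\leq\ep\big\}.
\]
Put $T_F(t):=\int_{1-t}^1\phi'(\Fq)\dd u$. For $\lambda>0$, the function $g_\lambda:=g+\lambda T_F$ is bounded by Lemma~\ref{lem:generator}(b), so it has a least concave majorant $\overline g_\lambda$ on $[0,1]$. Writing $\partial_+$ for the right derivative, define
\begin{gather*}
\bar k_\lambda(u):=\frac1\lambda\,\partial_+\overline g_\lambda(1-u),\qquad
\Gq_\lambda(u):=(\phi')^{-1}\big(\bar k_\lambda(u)\big),\qquad 0<u<1,\\
W(\lambda):=\lambda\int_0^1\Big(\phi^*(\bar k_\lambda)-\phi^*\big(\phi'(\Fq)\big)\Big)\dd u .
\end{gather*}
Proposition~\ref{prop:string} below shows that $W(\lambda)$ is finite and that $\Gq_\lambda$ is the quantile function of some $G_\lambda\in\M_p$. We call $\lambda>0$ \emph{binding} if $\DB_\phi(G_\lambda,F)=\ep$.

\begin{theorem}[\citealp{LVB}]\label{thm:main}
Under the above assumptions:
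\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have
\[
V_g(\ep)=V_{\hat g}(\ep)=\inf_{\lambda>0}\{\lambda\ep+W(\lambda)\}.
\]
\item A binding multiplier exists if $g(1)\neq0$ or if $g(t)>0$ for some $t\in(0,1)$. For every binding $\lambda^*$, the distribution $G_{\lambda^*}$ is the only maximizer for $V_{\hat g}(\ep)$, and
\[
V_{\hat g}(\ep)=H_{\hat g}(G_{\lambda^*})=\lambda^*\ep+W(\lambda^*).
\]
Given such a $\lambda^*$, the supremum $V_g(\ep)$ is attained exactly when $\Delta_{1-t}(G_{\lambda^*})=0$ for all $t\in\mathcal E_g$, and it is then attained only at $G_{\lambda^*}$.
\end{enumerate}
\end{theorem}

\subsection{Absolutely continuous majorants}\label{sec:majorants}

A weight function $\gamma\in L^{p'}$ has the distortion function $\Gamma_\gamma(t):=\int_{1-t}^1\gamma\dd u$, and $H_{\Gamma_\gamma}(G)=\langle\gamma,\Gq\rangle$ (Lemma~\ref{lem:choquet}(c)). Consider the closed convex set
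\[
\A:=\big\{\gamma\in L^{p'}:\ \Gamma_\gamma\geq g\text{ on }[0,1],\ \Gamma_\gamma(1)=g(1)\big\}.
\]
Because $\Gamma_\gamma$ is continuous, $\Gamma_\gamma\geq g$ implies $\Gamma_\gamma\geq\hat g$. Comparing the integrands in \eqref{eq:choquet} therefore gives
\begin{equation}\label{eq:sandwich}
H_g(G)\leq H_{\hat g}(G)\leq\langle\gamma,\Gq\rangle,\qquad\gamma\in\A,\ G\in\M_p .
\end{equation}
For a suitable $\gamma$, this linear bound does not increase the worst-case value, even if the monotonicity constraint is dropped.

\begin{proposition}[Separation]\label{prop:separation}
There exists $\gamma\in\A$ such that $\langle\gamma,q\rangle\leq V_g(\ep)<\infty$ for every $q\in L^p$ with $D(q,\Fq)\leq\ep$.
\end{proposition}

Without monotonicity, the penalized linear problem is solved pointwise. For $\gamma\in L^{p'}$ and $\lambda>0$, let
\begin{align*}
q_{\lambda,\gamma}&:=(\phi')^{-1}\big(\phi'(\Fq)+\gamma/\lambda\big),\\
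\Phi_\lambda(\gamma)&:=\lambda\int_0^1\Big(\phi^*\big(\phi'(\Fq)+\gamma/\lambda\big)-\phi^*\big(\phi'(\Fq)\big)\Big)\dd u .
\end{align*}
Then $q_{\lambda,\gamma}\in L^p$, and Lemma~\ref{lem:generator}(d) gives the analogue of completing the square:
\begin{equation}\label{eq:square}
\langle\gamma,q\rangle=\lambda D(q,\Fq)+\Phi_\lambda(\gamma)-\lambda D(q,q_{\lambda,\gamma}),\qquad q\in L^p .
\end{equation}
The least concave majorant appears when $\Phi_\lambda$ is minimized over $\A$.

\begin{proposition}[Taut string]\label{prop:string}
For every $\lambda>0$, $\Phi_\lambda$ has a unique minimizer $\gamma_\lambda$ on $\A$. Moreover, $\Gq_\lambda\in\Mq_p$, and
\[
\Gq_\lambda=q_{\lambda,\gamma_\lambda}\ \text{a.e.},\qquad
W(\lambda)=\Phi_\lambda(\gamma_\lambda),\qquad
H_{\hat g}(G_\lambda)=\langle\gamma_\lambda,\Gq_\lambda\rangle .
\]
\end{proposition}

The theorem now follows quickly. Take the $\gamma$ of Proposition~\ref{prop:separation}. Apart from the easy case $\gamma=0$, we can choose $\lambda$ so that $D(q_{\lambda,\gamma},\Fq)=\ep$, and then
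\begin{equation}\label{eq:chain}
V_g(\ep)\leq V_{\hat g}(\ep)\leq\lambda\ep+W(\lambda)\leq\lambda\ep+\Phi_\lambda(\gamma)=\langle\gamma,q_{\lambda,\gamma}\rangle\leq V_g(\ep).
\end{equation}
Equality throughout gives the dual formula. It also forces $\gamma=\gamma_\lambda$, so that $\lambda$ is binding. The details are in Appendix~\ref{app:theorem}.

\begin{remark}[Relation to \citet{LVB}]\label{rem:relation}
The original proof uses eight lemmas and a proposition proved in six steps. Our Lemmas~\ref{lem:generator} and~\ref{lem:choquet} reprove the elementary facts on $\phi$ and $H_g$ that both proofs need, and we deduce uniqueness and the attainment criterion as they do. The following parts of their argument are no longer needed.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item They prove $V_g=V_{\hat g}$ by shrinking a quantile function towards $\Fq$, selecting finitely many jumps and flattening it near them (their Lemmas~C.1.5 and~C.1.6). Here the continuity of $\Gamma_\gamma$ suffices.
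\item They prove $\bar k_\lambda\in L^{p'}$ with an explicit barrier and a convex-order comparison (Lemma~C.2.2). Here $\gamma_\lambda\in L^{p'}$ by construction.
\item They find a binding multiplier by establishing monotonicity, continuity and both limits of $\lambda\mapsto\DB_\phi(G_\lambda,F)$. This requires showing that convergence in divergence implies convergence in $L^p$ (Proposition~C.2.1 and Lemma~C.1.1(f)). Here $\gamma$ is fixed before $\lambda$ is chosen, so concave majorants for different multipliers are never compared.
\item They treat the case $g\leq0=g(1)$ through a threshold radius, Helly's theorem and the semicontinuity of $H_{\hat g}$ (Lemma~C.1.2(c),(d) and Steps~5--6 in the proof of Proposition~C.2.1). Here the only special case is $\gamma=0$, which takes two lines.
\end{enumerate}
Their analysis also yields further results on the threshold radius and on stability (their Propositions~3.2 and~3.3). These are not part of the theorem, and we do not reprove them.
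\end{remark}

\begin{remark}[Other ambiguity sets]
Let $\mathcal K\subseteq L^p$ be bounded and convex, with a quantile function $\Fq$ in its interior. The proof of Proposition~\ref{prop:separation} applies unchanged when $U$ is the interior of $\mathcal K$. Together with \eqref{eq:sandwich}, it gives
\[
\sup_{\Gq\in\mathcal K\cap\Mq_p}H_g(\Gq)=\sup_{\Gq\in\mathcal K\cap\Mq_p}H_{\hat g}(\Gq)=\min_{\gamma\in\A}\ \sup_{q\in\mathcal K}\ \langle\gamma,q\rangle .
\]
This covers, for instance, $p$-Wasserstein balls of positive radius.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Barlow et~al.(1972)]{Barlow}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk.
\newblock \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem[Brezis(2011)]{Brezis}
H.~Brezis.
\newblock \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.

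\bibitem[Ekeland and Temam(1976)]{ET}
I.~Ekeland and R.~Temam.
\newblock \emph{Convex Analysis and Variational Problems}. North-Holland, 1976.

\bibitem[Liu et~al.(2025)]{LVX}
P.~Liu, S.~Vanduffel, and Y.~Xia.
\newblock Robust distortion risk metrics and portfolio optimization. Preprint, 2025.

\bibitem[Liu et~al.(2026a)]{LVB}
P.~Liu, S.~Vanduffel, and C.~Bernard.
\newblock Robust distortion riskmetrics over Bregman--Wasserstein balls and their intersections. arXiv:2611.04021, 2026a.
\newblock Numbering refers to the November version; the cited results of Appendix~C are in Appendix~A of the version dated December 2026.

\bibitem[Liu et~al.(2026b)]{LZZ}
P.~Liu, Y.~Zhang, and B.~Zuo.
\newblock Robust distortion riskmetrics under symmetry, unimodality, and Wasserstein constraints. arXiv:2611.01003, 2026b.

\bibitem[Liu et~al.(2026c)]{LWW}
Y.~Liu, Q.~Wang, and Y.~Wang.
\newblock Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622, 2026c.

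\bibitem[Overgaard(2017)]{Overgaard}
N.~C. Overgaard.
\newblock On the taut string interpretation of the one-dimensional Rudin--Osher--Fatemi model: a new proof, a fundamental estimate and some applications. arXiv:1710.10985, 2017.

\bibitem[Pesenti and Vanduffel(2024)]{PV}
S.~M. Pesenti and S.~Vanduffel.
\newblock Optimal transport divergences induced by scoring functions. \emph{Operations Research Letters}, 57:107146, 2024.

\bibitem[Pesenti et~al.(2025)]{PWW}
S.~M. Pesenti, Q.~Wang, and R.~Wang.
\newblock Optimizing distortion riskmetrics with distributional uncertainty. \emph{Mathematical Programming}, 2025. arXiv:2011.04889.

\bibitem[Rudin(1991)]{Rudin}
W.~Rudin.
\newblock \emph{Functional Analysis}. McGraw-Hill, second edition, 1991.

\bibitem[Tam and Pesenti(2025)]{TP}
B.~Tam and S.~M. Pesenti.
\newblock Bounds for distributionally robust optimization problems. arXiv:2504.06381, 2025.

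\bibitem[Wang et~al.(2020)]{WWW}
Q.~Wang, R.~Wang, and Y.~Wei.
\newblock Distortion riskmetrics on general spaces. \emph{ASTIN Bulletin}, 50(3):827--851, 2020.

\bibitem[Xu(2016)]{Xu}
Z.~Q. Xu.
\newblock A note on the quantile formulation. \emph{Mathematical Finance}, 26(3):589--601, 2016.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries for Section~\ref{sec:main}}

The two lemmas of this subsection are standard; compare \citet[Section~C.1]{LVB} and, for comonotonic additivity, \citet{WWW}.

\begin{lemma}\label{lem:generator}
The generator has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\phi'$ is an increasing homeomorphism of $\R$, $\phi^*(\phi'(x))=x\phi'(x)-\phi(x)$, and $(\phi^*)'=(\phi')^{-1}$. Moreover, $\phi^*$ satisfies \eqref{eq:growth} with exponent $p'$ and other constants.
\item $q\mapsto\phi'(q)$ is a bijection from $L^p$ onto $L^{p'}$.
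\item $D(\cdot,\Fq)$ on $L^p$ and $\Phi_\lambda$ on $L^{p'}$ are finite, strictly convex, continuous and coercive.
\item Identity \eqref{eq:square} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\phi'$ is continuous and strictly increasing. By \eqref{eq:growth}, $x\mapsto xy-\phi(x)$ has a maximizer for every $y$, and there $\phi'(x)=y$. This gives the first two claims. The maximizer $(\phi')^{-1}(y)$ is a subgradient of $\phi^*$ at $y$ and is continuous in $y$, so it is the derivative. Finally, conjugation reverses inequalities and turns $c|x|^p+d$ with $c>0$ into $c'|y|^{p'}-d$ with $c'>0$.

(b) The derivative of a convex function at $x$ lies between its difference quotients with steps $\pm(1+|x|)$. Applied to $\phi$ and $\phi^*$, this gives, for some constant $C$,
\[
|\phi'(x)|\leq C(1+|x|)^{p-1},\qquad|(\phi')^{-1}(y)|\leq C(1+|y|)^{p'-1}.
\]
Now use $(p-1)p'=p$ and $(p'-1)p=p'$.

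(c) By \eqref{eq:growth}, the strictly convex functional $q\mapsto\int_0^1\phi(q)\dd u$ is bounded on bounded subsets of $L^p$, hence continuous by (F1), and it is at least $a_\phi\lVert q\rVert_p^p-b_\phi$. By (b), it differs from $D(\cdot,\Fq)$ by a continuous affine functional. By (a), the same argument applies to $k\mapsto\int_0^1\phi^*(k)\dd u$ on $L^{p'}$, and hence to $\Phi_\lambda$.

(d) By (a), $B_\phi(x,y)=\phi(x)+\phi^*(\phi'(y))-x\phi'(y)$. Insert this into both divergences in \eqref{eq:square}. All terms are integrable by (a) and (b), and the terms $\phi(q)$ cancel.
\end{proof}

\begin{lemma}\label{lem:choquet}
Let $G\in\M_p$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $b\in\{g,\hat g\}$, the integral \eqref{eq:choquet} converges absolutely, and $|H_b(G)|\leq C\lVert\Gq\rVert_p$ with $C$ independent of $G$.
\item $H_g$ is additive and positively homogeneous on $\Mq_p$, and
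\begin{equation}\label{eq:jumps}
H_{\hat g}(G)-H_g(G)=\sum_{t\in\mathcal E_g}\big(\hat g(t)-g(t)\big)\Delta_{1-t}(G).
\end{equation}
\item $H_{\Gamma_\gamma}(G)=\langle\gamma,\Gq\rangle$ for every $\gamma\in L^{p'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $g$ is bounded, \eqref{eq:endpoint} gives a constant $K$ with $|g(t)|\leq Kt^\nu$ and $|g(1-t)-g(1)|\leq Kt^\nu$ on all of $[0,1]$. These bounds pass to one-sided limits, and hence to $\hat g$. By Markov's inequality, the integrand in \eqref{eq:choquet} is at most $K\min\{1,(\lVert\Gq\rVert_p/|x|)^{p\nu}\}$ in absolute value. Integrate, using $p\nu>1$.

(b) By \eqref{eq:levels}, the image of Lebesgue measure under $G$, restricted to $(0,1)$, is the Stieltjes measure $\mathrm d\Gq$. For $b\in\{g,\hat g\}$, let $\beta(u):=b(1-u)-b(1)\Id_{\{u<1/2\}}$, which vanishes at $0$ and $1$. Since $G(x)<1/2$ exactly when $x<\Gq(1/2)$,
\[
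H_b(G)=b(1)\Gq(1/2)+\int_\R\beta\big(G(x)\big)\dd x=b(1)\Gq(1/2)+\int_{(0,1)}\beta\dd\Gq ,
\]
with absolute convergence by (a). The right-hand side is additive and positively homogeneous in $\Gq$. Subtracting the formula for $g$ from that for $\hat g$ gives \eqref{eq:jumps}, because $\mathrm d\Gq$ has mass $\Delta_u(G)$ at $u$.

(c) We have $\Gq(u)=\int_\R\big(\Id_{\{G(x)<u\}}-\Id_{\{x<0\}}\big)\dd x$, where for each $u$ the integrand does not change sign. Multiply by $\gamma(u)$ and integrate over $u$. Fubini's theorem applies since $\gamma\Gq\in L^1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:majorants}}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
By Lemma~\ref{lem:generator}(c), the ball is bounded in $L^p$, and $U:=\{q\in L^p:D(q,\Fq)<\ep\}$ is an open convex set containing $\Fq$. By Lemma~\ref{lem:choquet}, $V:=V_g(\ep)$ is finite, and the graph $\{(\Gq,H_g(\Gq)):\Gq\in\Mq_p\}$ is a convex cone in $L^p\times\R$. By the definition of $V$, this cone does not meet $U\times(V,\infty)$. Hence (F2) gives $\gamma\in L^{p'}$ and $a,c\in\R$ such that
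\begin{equation}\label{eq:separate}
\langle\gamma,q\rangle-ar<c\leq\langle\gamma,\Gq\rangle-aH_g(\Gq),\qquad q\in U,\ r>V,\ \Gq\in\Mq_p .
\end{equation}
The choice $q=\Gq=\Fq$ gives $a\,(r-H_g(\Fq))>0$. As $r>V\geq H_g(\Fq)$, we have $a>0$, and we rescale so that $a=1$.

The choice $\Gq=0$ gives $c\leq0$, so $\langle\gamma,q\rangle\leq V$ on $U$. This extends to every $q$ with $D(q,\Fq)\leq\ep$, since $\theta q+(1-\theta)\Fq\in U$ for $0<\theta<1$.

The right-hand side of \eqref{eq:separate} is positively homogeneous in $\Gq$ and bounded below, so it is non-negative. For $\Gq=\Id_{(1-t,1)}$, this says that $\Gamma_\gamma(t)\geq g(t)$. For the constants $\Gq=\pm1$, it says that $\Gamma_\gamma(1)=g(1)$. Thus $\gamma\in\A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:string}]
The set $\A$ is nonempty by Proposition~\ref{prop:separation}. By (F3) and Lemma~\ref{lem:generator}(c), $\Phi_\lambda$ has a unique minimizer $\gamma_\lambda$ on it. Let $h:=\Gamma_{\gamma_\lambda}+\lambda T_F$, so that
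\begin{equation}\label{eq:slope}
h'(1-u)/\lambda=\phi'\big(\Fq(u)\big)+\gamma_\lambda(u)/\lambda\qquad\text{for a.e.\ }u .
\end{equation}
Under the substitution $\gamma\mapsto\Gamma_\gamma+\lambda T_F$, the set $\A$ becomes the class of absolutely continuous functions with derivative in $L^{p'}$ that majorize $g_\lambda$ and agree with it at $0$ and $1$. Thus $h$ is the unique minimizer of $\int_0^1\phi^*(h'/\lambda)\dd t$ in this class. We claim that
\begin{equation}\label{eq:chord}
\begin{gathered}
\text{if an affine $\ell$ agrees with $h$ at points $a<b$ and $\ell\geq g_\lambda$ on $[a,b]$,}\\
\text{then $h=\ell$ on $[a,b]$.}
\end{gathered}
\end{equation}
Indeed, replacing $h$ by $\ell$ on $[a,b]$ keeps it in the class. It replaces $h'$ on $[a,b]$ by its average, which by Jensen's inequality does not increase the integral. Uniqueness gives \eqref{eq:chord}. We apply this rule three times.

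\emph{Step 1: $h$ is concave.} Otherwise, there are a chord $\ell$ of $h$ and a point $t$ between its endpoints with $h(t)<\ell(t)$. Let $a<t<b$ be the points nearest to $t$ at which $h=\ell$. Then $\ell\geq h\geq g_\lambda$ on $[a,b]$, and \eqref{eq:chord} gives $h(t)=\ell(t)$, a contradiction.

\emph{Step 2: $h=\overline g_\lambda$.} By Step~1, $h\geq\overline g_\lambda\geq g_\lambda$, with equalities at $0$ and $1$. Suppose that $h(t)>\overline g_\lambda(t)$ for some $t\in(0,1)$, and let $\ell$ be a supporting line of $\overline g_\lambda$ at $t$. Then $\ell\geq g_\lambda$ on $[0,1]$. In particular $\ell\geq h$ at $0$ and $1$, while $\ell(t)<h(t)$. Hence $\ell$ agrees with $h$ at some points $a<t<b$, and \eqref{eq:chord} again gives a contradiction.

By \eqref{eq:slope}, we now have $\bar k_\lambda=\phi'(\Fq)+\gamma_\lambda/\lambda$ a.e. Therefore $W(\lambda)=\Phi_\lambda(\gamma_\lambda)$, and $\Gq_\lambda$ agrees a.e.\ with $q_{\lambda,\gamma_\lambda}\in L^p$. The right derivative of a concave function is non-increasing and right-continuous, so $\Gq_\lambda\in\Mq_p$.

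\emph{Step 3: $H_{\hat g}(G_\lambda)=\langle\gamma_\lambda,\Gq_\lambda\rangle$.} Let $t$ be a point with $\Gamma_{\gamma_\lambda}(t)\neq\hat g(t)$. Then $0<t<1$, and there is a constant $c$ with $h(t)>c>\hat g(t)+\lambda T_F(t)$. By the definition of $\hat g$ and the continuity of $h$ and $T_F$, we have $h>c>g_\lambda$ on a closed interval around $t$. The chord of $h$ over this interval exceeds $c$, so $h$ is affine there by \eqref{eq:chord}. Thus $\Gq_\lambda$ is constant near $1-t$, and by \eqref{eq:levels}, $G_\lambda$ does not take the value $1-t$. Consequently,
\[
\hat g\big(1-G_\lambda(x)\big)=\Gamma_{\gamma_\lambda}\big(1-G_\lambda(x)\big)\qquad\text{for every }x\in\R .
\]
As also $\hat g(1)=\Gamma_{\gamma_\lambda}(1)$, the claim follows from Lemma~\ref{lem:choquet}(c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
\emph{Step 1: the upper bound.} Let $\lambda>0$ and $G\in\M_p$. Applying \eqref{eq:sandwich} and \eqref{eq:square} to $\gamma_\lambda$ and using Proposition~\ref{prop:string}, we obtain
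\begin{equation}\label{eq:gap}
H_{\hat g}(G)\leq\lambda\DB_\phi(G,F)+W(\lambda)-\lambda\DB_\phi(G,G_\lambda),\quad\text{with equality for }G=G_\lambda .
\end{equation}
In particular, $V_g(\ep)\leq V_{\hat g}(\ep)\leq\lambda\ep+W(\lambda)$ for every $\lambda>0$.

\emph{Step 2: the dual formula and the multiplier.} Let $\gamma\in\A$ be given by Proposition~\ref{prop:separation}. If $\gamma=0$, then $V_g(\ep)\geq0$ and $W(\lambda)\leq\Phi_\lambda(0)=0$ for all $\lambda$. Hence $\inf_{\lambda>0}\{\lambda\ep+W(\lambda)\}\leq0\leq V_g(\ep)$, which with Step~1 proves (i).

Let $\gamma\neq0$. As $\lambda$ decreases from $\infty$ to $0$, $q_{\lambda,\gamma}(u)$ moves continuously and monotonically from $\Fq(u)$ to $\pm\infty$ if $\gamma(u)\neq0$, and it stays at $\Fq(u)$ otherwise. So the integrand of $D(q_{\lambda,\gamma},\Fq)$ increases continuously from $0$ to $\infty$ on $\{\gamma\neq0\}$ and vanishes elsewhere. The integral is finite for every $\lambda$ by Lemma~\ref{lem:generator}. By dominated and monotone convergence, it too passes continuously from $0$ to $\infty$.

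Choose $\lambda$ with $D(q_{\lambda,\gamma},\Fq)=\ep$. Then the chain \eqref{eq:chain} holds. Its first two inequalities are Step~1, and the third is the minimality of $\gamma_\lambda$. The equality is \eqref{eq:square} at $q=q_{\lambda,\gamma}$, and the last inequality is Proposition~\ref{prop:separation}. All terms of \eqref{eq:chain} are therefore equal, which with Step~1 proves (i). Moreover, $\Phi_\lambda(\gamma)=W(\lambda)$, so $\gamma=\gamma_\lambda$ by uniqueness. Hence $\Gq_\lambda=q_{\lambda,\gamma}$ a.e., and $\lambda$ is binding.

If $g(1)\neq0$ or $g(t)>0$ for some $t$, then $0\notin\A$. In that case $\gamma\neq0$, so a binding multiplier exists.

\emph{Step 3: uniqueness and attainment.} Let $\lambda^*$ be any binding multiplier. By \eqref{eq:gap}, $H_{\hat g}(G_{\lambda^*})=\lambda^*\ep+W(\lambda^*)$, and every other $G$ in the ball has a strictly smaller value, since $\DB_\phi(G,G_{\lambda^*})>0$. This proves the assertions on $V_{\hat g}(\ep)$.

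By (i), $H_g\leq H_{\hat g}\leq V_g(\ep)$ on the ball. Thus $G$ attains $V_g(\ep)$ if and only if $G=G_{\lambda^*}$ and $H_g(G)=H_{\hat g}(G)$. By \eqref{eq:jumps}, the latter equality holds exactly when $\Delta_{1-t}(G_{\lambda^*})=0$ for all $t\in\mathcal E_g$.
\end{proof}

\end{document}
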